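\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\dQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sM}{\mathsf M}
\newcommand{\sH}{\mathsf H}
\newcommand{\sP}{\mathsf P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Inference without Alignment: Sharp Thresholds for\\ Edge Correlation in Attributed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks carry correlated node features, and the correspondence between their nodes is hidden. We ask whether their edges are correlated too, and how strongly. In the attributed Gaussian model, with edge signal $x=\rho^2n/\log n$ and feature signal $y=\eta^2d/\log n$, it is known that no positive fraction of the nodes can be matched when $x+2y<4$. We show that throughout this region the mutual information between the graphs, given the features, is $(1+o(1))\rho^2K^2/4$, for an explicit $K=n^{\beta(y)+o(1)}$. This is the information carried by $K$ perfectly aligned nodes. We deduce the exact asymptotic power of the optimal test and the minimax risk for estimating $\rho$, constant included. One polynomial-time statistic attains both. For $y>1/2$, detection is easy even where partial recovery is impossible. For $y<1/2$, the two thresholds coincide and polynomials of nearly linear degree fail above them. We also determine the detection threshold for sparse Erd\H{o}s--R\'enyi graphs with a general fixed feature law. There, Otter's constant is replaced by a strictly smaller constant that depends on the canonical correlations of the features.
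\end{abstract}

\section{Introduction and related work}
Two data sets are often matched in order to measure how they depend on each other. One may then ask whether the matching step is necessary. We recall what is known for databases and for graphs, and then turn to graphs with features.

\subsection{Correlation in feature-based databases}
Estimating a correlation from paired observations whose pairing has been lost is the broken sample problem of \citet{DG80}. Its testing version was studied by \citet{BH05} and \citet{JWX25}, who relate it to the singular values of the joint density. Recovery of the pairing for Gaussian features was studied by \citet{DCK19}. In these works the variables under test are also the only clue to the pairing.

\subsection{Correlation in graphs}
For two Gaussian graphs with edge correlation $\rho$, detection and recovery have the same sharp threshold, $\rho^2=4\log n/n$ \citep{WXY23,WXY22}. So the correlation cannot be seen until the graphs can be aligned. \citet{HY25} consider a variant in which only random induced subgraphs are observed.

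Suppose instead that the graphs are subsampled, with probability $s$, from a common Erd\H{o}s--R\'enyi graph of mean degree $\lambda$. Detection is possible if $\lambda s^2>1$ \citep{DD23}. It is also possible, by counting trees, if $s^2$ exceeds Otter's constant $\alpha\approx0.338$ \citep{MWXY24}. \citet{Feng25} showed that $s^2=\min\{\alpha,1/\lambda\}$ is the threshold. The same constant governs tests on local neighborhoods \citep{GMS24} and low-degree tests \citep{DDL23}.

\subsection{Edge correlation in attributed graphs}
Node features were added to the Erd\H{o}s--R\'enyi model by \citet{YC24}, and to the Gaussian model by \citet{HTY26} and \citet{AYG26}. The last paper is our starting point. For $d=\omega(\log n)$ features with correlation $\eta$, it proves that almost exact recovery is possible above the line $\rho^2n+2\eta^2d=4\log n$, and that partial recovery is impossible below it.

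All three papers concern recovery. We study the corresponding inference problem: the features are known to be correlated, and the edge correlation is to be tested or estimated. To our knowledge it has not been considered before. Its solution requires a much finer description of the region below the line. It was known that a posterior sample has $o(n)$ correct matches there. We determine this number up to a factor $1+o(1)$, and show that it governs inference on $\rho$.

We use several existing ideas. The decomposition of second moments along cycles and edge orbits is from \citet{WXY23}, as is the treatment of full orbits in Section~\ref{sec:sparse}. The tree statistics there are colored versions of those of \citet{MWXY24}. Perturbing a model by a weak Gaussian channel is standard in Bayesian inference \citep{BM19}, and alternating cycles are standard in planted matching \citep{DWXY23}. Our statistic is that of \citet{Man67}, evaluated at match probabilities in the style of \citet{FS69}. The main new step is Lemma~\ref{lem:mean}. It computes posterior match probabilities by showing that one alternating path can be hidden in the data in two different ways.

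\section{Problem formulation and main results}
\subsection{Notations}
A permutation $\sigma$ of $[n]$ also acts on the $N=\binom n2$ edges. We write $\sP_\sigma$ for the $N\times N$ matrix with entries $\one\{\sigma e=f\}$. The numbers of fixed points and of cycles of $\sigma$ on $[n]$ are $\fix(\sigma)$ and $\cyc(\sigma)$. The standard Gaussian distribution function is $\Phi$, and $\log^+=\max\{\log,0\}$. An event is \emph{overwhelming} if its probability is $1-n^{-\omega(1)}$. A test achieves \emph{strong detection} if both of its error probabilities tend to zero. Constants may depend on the fixed parameters $y$ and $\eps$ below.

\subsection{Problem formulation}
Let $\pi^\star$ be a uniform permutation, with matrix $\Pi^\star_{iu}=\one\{\pi^\star(i)=u\}$. Given $\pi^\star$, the feature pairs $(X_i,Y_{\pi^\star(i)})$ are i.i.d.\ with law $P$. The edge pairs $(A_e,B_{\pi^\star e})$ are i.i.d.\ and independent of the features. We observe $D=(A,B,X,Y)$, where $A$ and $B$ are symmetric with zero diagonal. Let $Q$ be the product of the marginals of $P$, and let $\ell=dP/dQ$.

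\paragraph{The Gaussian model.}
Each edge pair is standard Gaussian with correlation $\rho\in[0,1)$. Each feature pair consists of $d$ independent standard Gaussian pairs with known correlation $\eta$. We write $\dP_\rho$ for the law of $D$ and test $\dP_\rho$ against $\dP_0$. The features are correlated under both hypotheses. Throughout, we assume
\[
d=\omega(\log n),\qquad \frac{\eta^2d}{\log n}\to y\in(0,2),\qquad\text{and we set}\quad x:=\frac{\rho^2n}{\log n}.
\]
We say that $\rho$ is \emph{subcritical} if $x+2y\le4-\eps$ for some fixed $\eps>0$. Define
\[
K:=\E_P\Big[\frac{n\ell}{n+\ell}\Big],\qquad
M_{iu}:=\frac{\ell(X_i,Y_u)}{n+\ell(X_i,Y_u)},\qquad
\widehat\rho:=\frac{\tr(AMBM^\top)}{K^2}.
\]
The statistic $\widehat\rho$ takes $O(n^2d+n^3)$ operations. We check in Section~\ref{sec:post} that
\begin{equation}\label{eq:beta}
K=n^{\beta(y)+o(1)},\qquad
\beta(y)=\begin{cases}y,&0<y\le2/3,\\[2pt] 1-\dfrac{(2-y)^2}{8y},&2/3\le y<2.\end{cases}
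\end{equation}
In particular $0<\beta(y)<1$.

\paragraph{The sparse model.}
Fix $\lambda>0$ and $s\in(0,1)$. Under the alternative, the two graphs are independent $s$-subsamples of one $G(n,\lambda/n)$, the second relabeled by $\pi^\star$. Under the null they are independent $G(n,\lambda s/n)$ graphs. The feature law is the same under both. It is any fixed law on a product of standard Borel spaces with $\ell\in L^2(Q)$ and maximal correlation less than one. Thus $\ell$ has a singular value decomposition
\[
\ell=\sum_{j\ge0}\kappa_j\,f_j\otimes g_j,\qquad f_0=g_0=1,\qquad 1=\kappa_0>\kappa_1\ge\kappa_2\ge\cdots,
\]
and we set $\theta_k:=\sum_j\kappa_j^{2k}$. A \emph{colored tree} $T$ is a finite tree with a color $j(v)\ge0$ at each vertex, taken up to isomorphism. It has $e(T)$ edges and weight $\omega(T):=\prod_v\kappa_{j(v)}^2$. Define
\[
\alpha_P:=\text{the radius of convergence of }\sum_T\omega(T)z^{e(T)}.
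\]
For independent features, this is the constant $\alpha$ of \citet{Ott48}.

\subsection{Main results}
Theorems~\ref{thm:info}--\ref{thm:ld} concern the Gaussian model. The first one measures the information that the two graphs share.

\begin{theorem}[\textbf{Shared information}]\label{thm:info}\,
\begin{itemize}
\item[$(i)$] If $\rho$ is subcritical, then
\[
I(A;B\mid X,Y)=(1+o(1))\,\frac{\rho^2K^2}{4}.
\]
Moreover $\E\|\E[\Pi^\star\mid D]-M\|_F^2=o(K)$, and with high probability a sample from the posterior agrees with $\pi^\star$ on $(1+o(1))K$ nodes.
\item[$(ii)$] If $x$ is bounded and $x+2y\ge4+\eps$, then
\[
I(A;B\mid X,Y)=\Big(\frac{x+2y}{4}-1+o(1)\Big)n\log n.
\]
\end{itemize}
\end{theorem}

Part $(i)$ is the main result. Part $(ii)$ follows quickly from \citet{AYG26}, and is included for comparison. We next give the consequences for testing and estimation.

\begin{theorem}[\textbf{Detection}]\label{thm:det}\,
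\begin{itemize}
\item[$(i)$] (Achievability) If $\rho K\to\infty$, the test $\one\{\widehat\rho>\rho/2\}$ achieves strong detection. Strong detection is also possible whenever $x+2y\ge4+\eps$.
\item[$(ii)$] (Converse) If $\rho$ is subcritical, then
\[
\TV(\dP_\rho,\dP_0)=2\Phi\Big(\frac{\rho K}{\sqrt8}\Big)-1+o(1),
\]
and the test $\one\{\widehat\rho>\rho/2\}$ minimizes the sum of the two errors up to $o(1)$.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{Estimation}]\label{thm:est}
Let $\rho_2$ be subcritical with $\rho_2K\to\infty$, and let $0\le\rho_1\le(1-\eps)\rho_2$. Then
\[
\inf_{\widetilde\rho}\ \sup_{\rho\in[\rho_1,\rho_2]}\E_\rho(\widetilde\rho-\rho)^2=\frac{2+o(1)}{K^2},
\]
where the infimum is over all estimators. The estimator $\widehat\rho$ attains this risk, and $K(\widehat\rho-\rho)$ converges in law to $\mathcal N(0,2)$ for every subcritical $\rho$.
\end{theorem}

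When $\rho K\to0$, detection is still possible above the recovery line. The next result is evidence that it is then computationally hard.

\begin{theorem}[\textbf{Failure of low-degree tests}]\label{thm:ld}
Suppose that $\rho K\to0$. Let $f$ be a polynomial of degree $o(\rho^{-2})$ in $(A,B)$ whose coefficients are arbitrary square-integrable functions of $(X,Y)$. Then
\[
|\E_\rho f-\E_0f|\le o(1)\,(\Var_\rho f+\Var_0f)^{1/2}.
\]
\end{theorem}

Figure~\ref{fig} shows the resulting phases. Our last theorem treats sparse graphs.

\begin{theorem}[\textbf{Detection in sparse graphs}]\label{thm:sparse}
In the sparse model:
\begin{itemize}
\item[$(i)$] (Achievability) If $s^2>\min\{\alpha_P,1/\lambda\}$, strong detection is possible. If $s^2>\alpha_P$, any fixed positive error level is reached in polynomial time.
\item[$(ii)$] (Converse) If $s^2<\min\{\alpha_P,1/\lambda\}$, strong detection is impossible.
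\item[$(iii)$] We have $\alpha/\theta_1\le\alpha_P\le1/(e\theta_1)$, and $\alpha_P<\alpha$ unless $P=Q$.
\end{itemize}
\end{theorem}

\begin{remark}
For Gaussian features of fixed dimension, $\theta_1=(1-\eta^2)^{-d}$. Hence $\alpha_P$ lies between $0.338\,(1-\eta^2)^d$ and $0.368\,(1-\eta^2)^d$. A single weakly correlated feature already lowers Otter's constant.
\end{remark}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.9,yscale=2.3]
\fill[green!20] (0,0.5) rectangle (5.4,2);
\fill[blue!20] (0,0.5)--(3,0.5)--(0,2)--cycle;
\fill[red!25] (0,0)--(4,0)--(3,0.5)--(0,0.5)--cycle;
\fill[orange!30] (4,0)--(5.4,0)--(5.4,0.5)--(3,0.5)--cycle;
\draw[thick] (0,2)--(4,0) (0,0.5)--(5.4,0.5);
\draw[->] (0,0)--(5.6,0) node[right] {$x$};
\draw[->] (0,0)--(0,2.15) node[above] {$y$};
\foreach \a in {3,4} \draw (\a,0)--(\a,-0.03) node[below] {$\a$};
\node[left] at (0,0.5) {$1/2$}; \node[left] at (0,2) {$2$};
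\node at (1.6,0.25) {\small impossible};
\node at (4.55,0.27) {\small low-degree hard};
\node[align=center] at (0.95,0.85) {\small easy, although partial\\[-2pt]\small recovery is impossible};
\node at (3.6,1.3) {\small easy};
\end{tikzpicture}
\caption{Detection of edge correlation in the Gaussian model, for fixed $x>0$. The slanted line is the recovery threshold $x+2y=4$.}
\label{fig}
\end{figure}

\subsection{Discussion}
Two graphs on $K$ aligned nodes have $\binom K2$ aligned edges. For small $\rho$, they share about $\rho^2K^2/4$ nats and determine $\rho$ with variance about $2/K^2$. Theorems~\ref{thm:info}--\ref{thm:est} say that below the recovery line the whole data set is worth just this much. For example, at $y=1$ the correlation can be estimated to accuracy $n^{-7/8+o(1)}$, while recovery needs $\rho\ge n^{-1/2+o(1)}$.

\paragraph{The two signals add for recovery and multiply for detection.}
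Recovery depends on the sum of the Shannon informations of the edges and of the features. The new detection criterion is the product $\rho K$, in which $K$ is a truncated $\chi^2$-information. At the scale of Figure~\ref{fig}, the two criteria meet at $(x,y)=(3,1/2)$.

\paragraph{What is not covered.}
In the Gaussian model we keep the assumption $d=\omega(\log n)$ of \citet{AYG26}, and we do not treat the line $x+2y=4$ itself. The case of equality in Theorem~\ref{thm:sparse} is also left open. Theorem~\ref{thm:ld} concerns a restricted class of tests and is not a lower bound against all algorithms.

\subsection{Paper organization}
Section~\ref{sec:post} states three lemmas on the posterior distribution and on $M$. Section~\ref{sec:info} proves Theorem~\ref{thm:info}, and Section~\ref{sec:inf} proves Theorems~\ref{thm:det}--\ref{thm:ld}. Section~\ref{sec:sparse} treats sparse graphs. The three lemmas are proved in the appendices.

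\section{The posterior distribution}\label{sec:post}
Under $P$, diagonalizing the quadratic form $\log\ell$ gives
\begin{equation}\label{eq:logl}
\log\ell=I_F+\tfrac\eta2(\chi^2_d-\widetilde\chi^2_d),\qquad I_F:=-\tfrac d2\log(1-\eta^2)=(\tfrac y2+o(1))\log n,
\end{equation}
with two independent chi-square variables. So for every fixed real $\vartheta$,
\begin{equation}\label{eq:mgf}
\E_P\ell^\vartheta=(1-\eta^2)^{-\vartheta d/2}(1-\vartheta^2\eta^2)^{-d/2}=n^{\vartheta(1+\vartheta)y/2+o(1)}.
\end{equation}
By the G\"artner--Ellis theorem, $\log\ell/\log n$ obeys a large deviation principle with speed $\log n$ and rate $(u-y/2)^2/(2y)$. Since $n\ell/(n+\ell)$ is within a factor two of $\min\{\ell,n\}$, Varadhan's lemma shows that the exponent of $K$ is $\max_u[\min\{u,1\}-(u-y/2)^2/(2y)]$. This is \eqref{eq:beta}.

The proofs use an auxiliary observation $Z^t=t\Pi^\star+W^t$, where $t\in[0,1]$ and $W$ is an array of independent standard Brownian motions. The original model is the case $t=0$. Let $w$ be the likelihood ratio of one edge pair, that is, $\ell$ with $(d,\eta)$ replaced by $(1,\rho)$. Set
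\[
\ell_{iu}:=\ell(X_i,Y_u)\,e^{Z^t_{iu}-t/2},\qquad
\Lambda_\sigma:=\prod_i\ell_{i\sigma(i)},\qquad
L_\sigma:=\prod_ew(A_e,B_{\sigma e}).
\]
Let $\dQ$ be the law under which $A,B,X,Y$ are independent and $Z^t=W^t$. Given $\pi^\star=\sigma$, the observations have density $\Lambda_\sigma L_\sigma$ with respect to $\dQ$. Thus the posterior given $(X,Y,Z^t)$ is $\mu(\sigma)\propto\Lambda_\sigma$, and the conditional density of $(A,B)$ is
\[
L:=\sum_\sigma\mu(\sigma)L_\sigma .
\]
Put $J_t:=\E\log L$. Each graph alone is independent of the features, so
\[
J_0=I(A;B\mid X,Y)=\KL(\dP_\rho\|\dP_0).
\]

A \emph{replica} is a sample $\sigma$ from the posterior given $(D,Z^t)$. It has the same joint law with the observations as $\pi^\star$. We write $\tau:=(\pi^\star)^{-1}\sigma$. By symmetry, we may take $\pi^\star=\id$ when studying $\tau$.

We recall the cycle formula \citep{WXY23}. Given $\pi^\star=\id$, for a fixed $\tau$, the product $\Lambda_\tau L_\tau$ splits into independent factors, one for each cycle and one for each edge orbit. The mean of each factor is the trace of a power of the corresponding kernel. A cycle of length $k\ge2$ has mean $\theta_k$, and so does a cycle of length $k=1$ when $t=0$. For Gaussian features, $\theta_k=(1-\eta^{2k})^{-d}$. A Gaussian edge orbit $O$ has mean $(1-\rho^{2|O|})^{-1}$.

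\subsection{Cycles of a replica}
The first lemma gives the right order of magnitude. It is proved in Appendix~\ref{app:cyc}.

\begin{lemma}\label{lem:cyc}
Let $\rho$ be subcritical. Uniformly in $t\in[0,1]$, there is an overwhelming event $\mathcal E$ such that
\[
\E[\one_{\mathcal E}\,e^{\cyc(\tau)}]\le e^{CK}.
\]
In particular, $\{\cyc(\tau)\le(C+1)K\}$ is overwhelming. If $\rho=t=0$, then $\mathcal E$ depends only on $(\pi^\star,X,Y)$.
\end{lemma}

\subsection{The exact overlap without edges}
The second lemma gives the right constant when the edges carry no signal. It is proved in Appendix~\ref{app:mean}.

\begin{lemma}\label{lem:mean}
If $\rho=0$ and $t\in[0,1]$, then $\E\fix(\tau)\le(e^t+o(1))K$.
\end{lemma}

\subsection{The matrix $M$}
For edges $e=\{i,j\}$ and $f=\{u,v\}$, let $\sM_{ef}:=M_{iu}M_{jv}+M_{iv}M_{ju}$. If $\mathbf a,\mathbf b\in\mathbb R^N$ list the edge weights, then $\widehat\rho=2\,\mathbf a^\top\sM\mathbf b/K^2$. The next lemma is proved in Appendix~\ref{app:M}.

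\begin{lemma}\label{lem:M}\,
\begin{itemize}
\item[$(i)$] $\E\langle M,\Pi^\star\rangle=K$, $\E\|M\|_F^2\le K$, and $\|M\|_F^2/K\to1$ in $L^2$.
\item[$(ii)$] Both $2\langle\sM,\sP_{\pi^\star}\rangle/K^2$ and $2\|\sM\|_F^2/K^2$ tend to $1$ in $L^1$. The event $\{\|\sM\|_\op\le\log^2n\}$ is overwhelming.
\item[$(iii)$] Uniformly in $\rho$, we have $\E_\rho(\widehat\rho-\rho)^2\le(2+o(1))/K^2+O(\rho^2/K)$. If $\rho^2K\to0$, then $K(\widehat\rho-\rho)$ converges in law to $\mathcal N(0,2)$.
\end{itemize}
\end{lemma}

By \eqref{eq:beta}, every subcritical $\rho$ satisfies $\rho^2K\to0$.

\section{Shared information}\label{sec:info}
\subsection{Below the recovery line}
\begin{proof}[Proof of Theorem~\ref{thm:info}, $(i)$]
We first bound $J_t$ in terms of the overlap of a replica. A crude use of this bound shows that the edges do not change the overlap. A second use then gives the constant.

\paragraph{First step: from the overlap to the information.}
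Let $\sH$ be either $0$ or $\sM\,\one\{\|\sM\|_\op\le\log^2n\}$. We claim that
\begin{equation}\label{eq:var}
J_t\le\rho^2\,\E\Big[\tfrac12\fix(\tau)^2-\langle\sH,\sP_{\pi^\star}\rangle+\tfrac12\|\sH\|_F^2\Big]+o(\rho^2K^2).
\end{equation}
Put $g=\frac{\rho}{1-\rho^2}\mathbf a^\top\sH\mathbf b$ and $\phi(\pi,\sigma)=\log\E_\dQ[L_\pi L_\sigma e^{-g}\mid X,Y]$. The variable
\[
\sum_\sigma\mu(\sigma)L_\sigma e^{-g-\phi(\pi^\star,\sigma)}
\]
has mean one. It equals $L$ times the average of $e^{-g-\phi(\pi^\star,\sigma)}$ over a replica $\sigma$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:jensen}
J_t\le\E g+\E\phi(\pi^\star,\sigma),\qquad\text{where}\quad \E g=\frac{\rho^2}{1-\rho^2}\E\langle\sH,\sP_{\pi^\star}\rangle .
\end{equation}
Let $S=\sP_{\pi^\star}+\sP_\sigma$. A Gaussian integral yields
\[
\phi=-\tfrac12\log\det\big((1+\rho^2)^2I-\rho^2(S-\sH)(S-\sH)^\top\big)
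=-\tfrac12\log\det(VV^\top+\rho^2E),
\]
where $U=\sP_{\pi^\star}\sP_\sigma^\top$, $V=I-\rho^2U$ and $E=\sH S^\top+S\sH^\top-\sH\sH^\top$.

The trace of $U^j$ counts the edges fixed by $\tau^j$. Therefore $\tr U\le\frac12\fix(\tau)^2+\cyc(\tau)$ and $\tr U^2\le2\cyc(\tau)^2+n$, and
\[
-\log\det V=\sum_{j\ge1}\frac{\rho^{2j}}j\tr U^j
\le\frac{\rho^2}2\fix(\tau)^2+\rho^2\cyc(\tau)+\rho^4(\cyc(\tau)^2+n)+\rho^6n^2 .
\]
By Lemma~\ref{lem:cyc} and $\rho^2n\le4\log n$, all terms but the first have mean $o(\rho^2K^2)$.

The remaining part of $\phi$ is $-\frac12\log\det(I+\rho^2V^{-1}EV^{-\top})$. Here $\rho^2\|E\|_\op\to0$ and $\|(VV^\top)^{-1}-I\|_F\le3\rho^2n$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, this part is at most
\[
-\frac{\rho^2}2\tr E+O\big(\rho^4n\|E\|_F+\rho^4\|E\|_F^2\big).
\]
We have $\|E\|_F\le(4+\log^2n)\|\sH\|_F$, so the error has mean $o(\rho^2K^2)$ by Lemma~\ref{lem:M}. Finally, $\E\tr E=4\E\langle\sH,\sP_{\pi^\star}\rangle-\E\|\sH\|_F^2$, because $\sigma$ is a replica. Inserting these bounds in \eqref{eq:jensen} proves \eqref{eq:var}.

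Taking $\sH=0$ and using Lemma~\ref{lem:cyc} again, we get
\begin{equation}\label{eq:crude}
J_1=O(\rho^2K^2)=o(K).
\end{equation}

\paragraph{Second step: the edges do not change the mean overlap.}
Let $m_t=\E[\Pi^\star\mid D,Z^t]$ and $q(t)=\E\|m_t\|_F^2$. Then $q(t)$ is the mean of $\fix(\tau)$ at time $t$. Let $q_0(t)$ be the same quantity when $(A,B)$ is not observed. Both functions are nondecreasing, and $q\ge q_0$. The I-MMSE formula \citep{GSV05} reads
\[
I(\pi^\star;Z^1\mid D)=\frac12\int_0^1(n-q),\qquad I(\pi^\star;Z^1\mid X,Y)=\frac12\int_0^1(n-q_0).
\]
Since $Z^1$ is independent of $D$ given $\pi^\star$, the chain rule and \eqref{eq:crude} give
\[
\frac12\int_0^1(q-q_0)=I(A,B;Z^1\mid X,Y)=J_1-J_0=o(K).
\]
For fixed $t\in(0,1/2]$, Lemma~\ref{lem:mean} now yields $q(t)\le t^{-1}\int_t^{2t}q\le(e^{2t}+o(1))K$. By Lemma~\ref{lem:M}$(i)$, for all $u\le t$,
\begin{equation}\label{eq:close}
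\E\|m_u-M\|_F^2=q(u)-2K+\E\|M\|_F^2\le q(u)-K\le(e^{2t}-1+o(1))K .
\end{equation}
As $t$ is arbitrary, $\E\|m_0-M\|_F^2=o(K)$ and $q(0)=(1+o(1))K$.

\paragraph{Third step: concentration of the overlap.}
Let $\Sigma_u$ be the covariance matrix of $\Pi^\star$ given $(D,Z^u)$. The filtering equation is $dm_u=\Sigma_u\,d\widetilde W^u$ for a Brownian motion $\widetilde W$, so $q'(u)=\E\|\Sigma_u\|_F^2$. Hence some $u\in[0,t]$ satisfies $\E\|\Sigma_u\|_F^2\le q(t)/t=o(K^2)$. For the replica at time $0$, Jensen's inequality gives
\[
\E\fix(\tau)^2=\E\big\|\E[\Pi^\star\otimes\Pi^\star\mid D]\big\|_F^2\le\E\|m_u\otimes m_u+\Sigma_u\|_F^2
\le\Big(\sqrt{\E\|m_u\|_F^4}+o(K)\Big)^2 .
\]
The quantity $\|m_u\|_F^2$ is the conditional mean of $\fix(\tau)$ at time $u$. By Lemma~\ref{lem:cyc}, it is $O(K)$ on an overwhelming event. By \eqref{eq:close} and Lemma~\ref{lem:M}$(i)$, its $L^1$ distance from $K$ is $(O(\sqrt t)+o(1))K$. Therefore $\E\|m_u\|_F^4\le(1+O(\sqrt t)+o(1))K^2$. Letting $t\downarrow0$, we obtain
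\begin{equation}\label{eq:second}
\E\fix(\tau)^2\le(1+o(1))K^2 .
\end{equation}
Together with $q(0)=(1+o(1))K$, this shows that $\fix(\tau)/K\to1$ in probability.

\paragraph{Fourth step: the constant.}
Take for $\sH$ the truncation of $\sM$. By \eqref{eq:var}, \eqref{eq:second} and Lemma~\ref{lem:M}$(ii)$,
\[
J_0\le\big(\tfrac12-\tfrac12+\tfrac14+o(1)\big)\rho^2K^2 .
\]
For the lower bound, apply the Donsker--Varadhan inequality to $\rho\,\mathbf a^\top\sH\mathbf b$, conditionally on the features:
\[
J_0\ge\rho^2\,\E\langle\sH,\sP_{\pi^\star}\rangle+\tfrac12\E\log\det(I-\rho^2\sH\sH^\top)=\big(\tfrac12-\tfrac14+o(1)\big)\rho^2K^2 .\qedhere
\]
\end{proof}

\subsection{Above the recovery line}
\begin{proof}[Proof of Theorem~\ref{thm:info}, $(ii)$]
Take $t=0$. A permanent is at most the product of its row sums, so
\begin{equation}\label{eq:mu}
\log\mu(\pi^\star)\ge\log\Lambda_{\pi^\star}-n\log n-\sum_i\log^+\Big(\frac1n\sum_u\ell_{iu}\Big).
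\end{equation}
By Jensen's inequality, each term of the last sum has mean at most $\E_P\log(2+\ell/n)$. This is $O(1)$, by \eqref{eq:mgf} with a small $\vartheta>0$. Hence $H(\pi^\star\mid X,Y)\le n\log n-nI_F+O(n)$. The matching lower bound follows from $I(\pi^\star;X,Y)\le nI_F$.

When $x+2y\ge4+\eps$, some estimator matches all but $o(n)$ nodes with high probability \citep[Theorem~2]{AYG26}. By Fano's inequality, $H(\pi^\star\mid D)=o(n\log n)$. The claim follows from the chain rule
\[
J_0=-\tfrac N2\log(1-\rho^2)-H(\pi^\star\mid X,Y)+H(\pi^\star\mid D).\qedhere
\]
\end{proof}

\section{Detection and estimation}\label{sec:inf}
\subsection{Detection}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
$(i)$ If $\rho K\to\infty$, Lemma~\ref{lem:M}$(iii)$ shows that $\widehat\rho/\rho$ tends in probability to $1$ under $\dP_\rho$ and to $0$ under $\dP_0$.

Now let $x+2y\ge4+\eps$. Mixing $B$ with independent Gaussian noise lowers $\rho$ and preserves $\dP_0$, so we may assume equality. By \eqref{eq:logl}, $\log(\Lambda_{\pi^\star}L_{\pi^\star})$ has mean $(1+\eps/4+o(1))n\log n$ and variance $O(n\log n)$. From $L\ge\mu(\pi^\star)L_{\pi^\star}$ and \eqref{eq:mu}, we get $\dP_\rho(L>n)\to1$. Markov's inequality gives $\dP_0(L>n)\le1/n$.

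$(ii)$ By $(i)$, it suffices to consider subsequences along which $\rho K\to h<\infty$. The statistic $S=K\widehat\rho/\sqrt2$ converges to $\mathcal N(h/\sqrt2,1)$ under $\dP_\rho$ and to $\mathcal N(0,1)$ under $\dP_0$. These two laws have divergence $h^2/4$ and total variation distance $2\Phi(h/\sqrt8)-1$. The stated test attains this distance in the limit.

Let $\psi\in\{0,1\}$ be any test. Along a further subsequence, $(S,\psi)$ has limit laws $\nu_1$ and $\nu_0$ under the two hypotheses. By Theorem~\ref{thm:info}, data processing and lower semicontinuity, $\KL(\nu_1\|\nu_0)\le h^2/4$. The first coordinate already accounts for all of this. By the chain rule, the conditional law of $\psi$ given $S$ is the same under $\nu_1$ and $\nu_0$. So in the limit $\psi$ is a randomized function of $S$, and its advantage is at most $2\Phi(h/\sqrt8)-1$.
\end{proof}

\subsection{Estimation}
\begin{proof}[Proof of Theorem~\ref{thm:est}]
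The statements on $\widehat\rho$ follow from Lemma~\ref{lem:M}$(iii)$. For the lower bound we control the Fisher information $\mathcal I(\rho)$ of the family $(\dP_\rho)$. Write $J(v)$ for $J_0$ as a function of $v=\rho^2$.

Given $(A,X,Y)$, the law of $\mathbf b$ is a finite mixture of Gaussians with covariance $(1-v)I$. It follows the Ornstein--Uhlenbeck flow in the time $\log(1/\rho)$. Let $U=\log L$, with derivatives taken in $\mathbf b$. The first two derivatives of relative entropy along this flow \citep[Chapter~5]{BGL14} are
\[
2vJ'=\E|\nabla U|^2,\qquad 2v(2vJ')'=2\E|\nabla U|^2+2\E\|\nabla^2U\|_F^2 .
\]
Thus $\E\|\nabla^2U\|_F^2=2v^2J''$, and $J$ is convex.

The score with respect to $\log(1/\rho)$ is $\Delta U+(\nabla U-\mathbf b)\cdot\nabla U$. This is the Langevin generator of the mixture applied to $U$. The integrated Bochner formula therefore gives
\[
v\,\mathcal I(\rho)=\E\big[\|\nabla^2U\|_F^2+\nabla U^\top(I-\nabla^2U)\nabla U\big].
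\]
All the integrations by parts are valid, since the derivatives of $U$ grow at most polynomially. For a Gaussian mixture, $I-\nabla^2U\preceq(1-v)^{-1}I$. Hence
\begin{equation}\label{eq:fisher}
\mathcal I(\rho)\le\frac{2J'(v)}{1-v}+2vJ''(v).
\end{equation}

We may take $\rho_1=(1-\eps)\rho_2$. Theorem~\ref{thm:info} holds on a slightly larger interval, so convexity gives $J'=(1+o(1))K^2/4$ uniformly on $[\rho_1^2,\rho_2^2]$. Consequently
\[
\int_{\rho_1}^{\rho_2}2vJ''(v)\,d\rho\le\rho_2\big(J'(\rho_2^2)-J'(\rho_1^2)\big)=o(\rho_2K^2).
\]
Put on $[\rho_1,\rho_2]$ the prior with density $\frac2{\eps\rho_2}\sin^2\frac{\pi(\rho-\rho_1)}{\eps\rho_2}$. By \eqref{eq:fisher}, the prior mean of $\mathcal I$ is at most $(1+o(1))K^2/2$. The Fisher information of the prior is $O(\rho_2^{-2})=o(K^2)$. By the van Trees inequality \citep{GL95}, the Bayes risk is at least the reciprocal of the sum of these two quantities.
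\end{proof}

\subsection{Low-degree tests}
\begin{proof}[Proof of Theorem~\ref{thm:ld}]
We condition the alternative, as in \citet{BEH22}. Let $\mathcal E$ and $\tau$ be those of Lemma~\ref{lem:cyc} with $\rho=t=0$. Conditioning $\dP_\rho$ on $\mathcal E$ changes the mean of $f$ by $o(\sqrt{\Var_\rho f})$. Let $L'$ be the density of the conditioned law with respect to $\dP_0$. It suffices to show that the projection of $L'$ on our class of polynomials has squared norm $1+o(1)$.

Expand each $L_\sigma$ in Hermite polynomials by Mehler's formula. The squared norm is then at most
\[
\dP(\mathcal E)^{-2}\Big(1+\sum_{1\le k\le\deg f}\rho^{2k}\,\E[\one_{\mathcal E}\,G_k(\tau)]\Big),
\]
where $G_k(\tau)$ counts the $\tau$-invariant multigraphs with $k$ edges.

The non-isolated vertices of such a multigraph form a union of cycles of total length at most $2k$. There are at most $\binom{\cyc(\tau)+2k}{2k}$ such unions, and each carries at most $\binom{2k^2}k$ multigraphs. Thus $G_k(\tau)\le(C(\cyc(\tau)+2k)^2/k)^k$. Lemma~\ref{lem:cyc} gives $\|\one_{\mathcal E}\cyc(\tau)\|_{2k}\le CK+2k$. The $k$th term is therefore at most $(C'\rho^2(K^2+k))^k$, and the sum is $o(1)$.
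\end{proof}

\section{Sparse graphs}\label{sec:sparse}
We keep the notation $\Lambda_\sigma$, $L_\sigma$ and $\dQ$, now with $t=0$ and Bernoulli edges. Each graph has density $p=\lambda s/n$. The edge correlation is $\rho=(s-p)/(1-p)$, which lies in $[0,s]$ for large $n$ and tends to $s$. Let $H_\sigma=\{e:A_e=B_{\sigma e}=1\}$. Under the alternative, $H_{\pi^\star}$ is a $G(n,\lambda s^2/n)$ graph.

\subsection{Achievability result}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}, $(i)$]
For $\lambda s^2>1$ we recall the known argument, which ignores the features. For some $\delta>0$, with high probability $H_{\pi^\star}$ has a subgraph with $v$ vertices and $m=v+\lceil\delta n\rceil$ edges, for some $v$. Under the null, the expected number of common subgraphs of this kind is at most $\sum_v2^nn^v\binom{n^2}mp^{2m}\le e^{O(n)}n^{-\delta n}$.

Now let $s^2>\alpha_P$, and put $r_T=s^{e(T)}\sqrt{\omega(T)}$. We can choose a finite set $\mathcal T$ of colored trees, each with at least one edge, for which $\Gamma=\sum_{T\in\mathcal T}r_T^2$ is as large as we wish. Finite quantizations of the features approximate $\ell$ in $L^2$, and hence approximate its singular values. So we may assume that the $f_j$ and $g_j$ are bounded.

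Let $\bar A_e=(A_e-p)/\sqrt{p(1-p)}$. To each copy of $T$ on $[n]$ attach the monomial $\prod_vf_{j(v)}(X_v)\prod_e\bar A_e$. Let $\Psi_T$ be the sum of these monomials divided by the square root of their number. Define $\Psi'_T$ in the same way from $(B,Y)$ and the $g_j$. These sums do not depend on the labels, so take $\pi^\star=\id$. Each of the two families is orthonormal. The covariance of $\Psi_T$ and $\Psi'_{T'}$ is zero under the null, and tends to $r_T\one\{T=T'\}$ under the alternative.

We check that every joint cumulant of order $k\ge3$ vanishes in the limit, under both hypotheses. Only $k$-tuples of copies with a connected union contribute. Suppose that the trees have $m$ edges in total, and that their union has $v$ vertices and $m'\ge v-1$ edges. An edge used $j$ times has absolute moment $O(n^{j/2-1})$, so the cumulant of the monomials is $O(n^{m/2-m'})$. There are $O(n^v)$ such tuples, and the normalization is $O(n^{-(m+k)/2})$. The total is $O(n^{1-k/2})$.

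The limit is thus jointly Gaussian. The limit of $\sum_Tr_T\Psi_T\Psi'_T$ has mean $0$ under the null, mean $\Gamma$ under the alternative, and variance at most $2\Gamma$. Thresholding at $\Gamma/2$ gives limiting error $O(1/\Gamma)$, in polynomial time. Letting $\mathcal T$ grow slowly enough gives strong detection.
\end{proof}

\subsection{Converse result}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}, $(ii)$]
The null law has density $\Lambda=\frac1{n!}\sum_\sigma\Lambda_\sigma$ with respect to $\dQ$. The likelihood ratio is at least
\[
L':=\frac{\one\{\Lambda\ge1/2\}}{n!\,\Lambda}\sum_\sigma\Lambda_\sigma L_\sigma\one\{H_\sigma\text{ is a forest}\}.
\]
Under the null, $\Lambda\ge1/2$ with probability at least $1/2$. A subcritical random graph is a forest with probability bounded away from zero. So $\E_0L'$ is bounded away from zero. By the Cauchy--Schwarz inequality, strong detection is impossible once we show that $\E_0L'^2=O(1)$. We have
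\[
\E_0L'^2\le\frac2{n!}\sum_\tau\E_\dQ[\Lambda_\id\Lambda_\tau]\ \E_\dQ[L_\id L_\tau\one\{H_\id\text{ is a forest}\}].
\]
By the cycle formula, the first expectation is the sum of $\prod_v\kappa_{j(v)}^2$ over the $\tau$-invariant colorings of $[n]$.

For the second, call an edge orbit $O$ \emph{full} if $O\subseteq H_\id$. The factor of $L_\id L_\tau$ belonging to $O$ has mean $1+\rho^{2|O|}$. Since $w(1,1)=s/p$, the event that $O$ is full contributes $s^{2|O|}\ge\rho^{2|O|}$ to this mean. Its complement therefore contributes at most $1$. The full orbits form a $\tau$-invariant subgraph of $H_\id$. So the second expectation is at most the sum of $s^{2e(F)}$ over the $\tau$-invariant forests $F$ on $[n]$.

By Burnside's lemma, the average over $\tau$ counts each isomorphism class of colored forests on $n$ vertices once. Such a class is determined by the multiplicities of its components other than the single vertex $\bullet$ of color $0$. Hence
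\[
\E_0L'^2\le2\prod_{T\ne\bullet}\big(1-s^{2e(T)}\omega(T)\big)^{-1}.
\]
The terms $s^{2e(T)}\omega(T)$ are at most $\max\{s^2,\kappa_1^2\}<1$, and they are summable because $s^2<\alpha_P$. The product is finite.
\end{proof}

\subsection{The constant $\alpha_P$}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}, $(iii)$]
The colored versions of an uncolored tree $T_0$ on $k$ vertices have total weight between $\theta_1^k/|\mathrm{Aut}(T_0)|$ and $\theta_1^k$. There are $\alpha^{-k+o(k)}$ such trees, and $\sum_{T_0}1/|\mathrm{Aut}(T_0)|=k^{k-2}/k!=e^{k+o(k)}$. This gives the two bounds.

Let $R_i(z)=\sum\omega(T)^iz^{e(T)+1}$, summed over rooted colored trees, and let $R$ be the series of rooted uncolored trees. Then $R_1$ has radius $\alpha_P$, and $R_i\ge R$ coefficientwise. Removing the root gives $R_1(z)=\theta_1z\exp(\sum_{i\ge1}R_i(z^i)/i)$. So for $z<\alpha_P$,
\[
\theta_1\,z\exp\Big(\sum_{i\ge2}R(z^i)/i\Big)\le R_1(z)e^{-R_1(z)}\le1/e .
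\]
Since $R(\alpha)=1$ \citep{Ott48}, the left side equals $\theta_1/e$ at $z=\alpha$. Thus $\theta_1>1$ forces $\alpha_P<\alpha$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:cyc}}\label{app:cyc}
Take $\pi^\star=\id$ and $\delta=(1-\beta(y))/8$. For $S\subseteq[n]$, let $H_S=\prod_{i\in S}\ell_{ii}\prod_{e\subseteq S}w(A_e,B_e)$. The event $\mathcal E$ is the intersection of the following three:
\begin{itemize}
\item[(E1)] $\frac1{n!}\sum_\tau\Lambda_\tau L_\tau\ge e^{-K}$;
\item[(E2)] $\sum_i\log^+(\ell_{ii}/n)\le7K/\delta$;
\item[(E3)] $H_S\le n^{(1-\eps/8)|S|}$ whenever $|S|>\delta n$.
\end{itemize}

\paragraph{First step: $\mathcal E$ is overwhelming.}
The variable in (E1) is the density of the observations with respect to $\dQ$. So (E1) fails with probability at most $e^{-K}$.

For (E2), the auxiliary factor in $\ell_{11}$ has mean $e^t$. By concavity, $\E\min\{\ell_{11},n\}\le2e^tK\le6K$. Let $G(u)=\dP(\log\ell_{11}\ge u)$, so that $G(\log n)\le6K/n$. By \eqref{eq:logl}, $\log\ell_{11}$ has a log-concave density and a positive median. Hence $G$ is log-concave with $G(0)\ge1/2$. It follows that $G(\log n+u)\le G(\log n)e^{-2\delta u}$ for all $u\ge0$. Integrating gives
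\[
\E\exp\big(\delta\log^+(\ell_{11}/n)\big)\le1+6K/n .
\]
By Chernoff's bound, (E2) fails with probability at most $e^{-K}$.

For (E3), apply \eqref{eq:mgf} and its analogue for $w$, with $\vartheta=\eps/16$:
\[
\E H_S^\vartheta\le n^{\vartheta(1+\vartheta)(y/2+x/4+o(1))|S|}\le n^{\vartheta(1-3\eps/16+o(1))|S|}.
\]
Each set $S$ therefore violates (E3) with probability $n^{-\Omega(n)}$, and there are only $2^n$ sets.

\paragraph{Second step: the first moment.}
Fix a permutation $\tau$ whose set of fixed points $S$ has size $f$. Then $\Lambda_\tau L_\tau$ is $H_S$ times an independent factor. Outside $S$, each edge orbit of length one comes from a transposition of $\tau$, so there are at most $n/2$ of them. By the cycle formula, the independent factor has mean at most
\[
\theta_2^{\cyc(\tau)-f}\exp(\rho^2n+\rho^4n^2),\qquad \theta_2=(1-\eta^4)^{-d}=n^{o(1)} .
\]
The proportion of permutations with $N_k$ cycles of length $k$, for every $k$, is $\prod_k(k^{N_k}N_k!)^{-1}$. Hence
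\[
\frac1{n!}\sum_{\tau:\ \fix(\tau)=f}(e\theta_2)^{\cyc(\tau)-f}\le\frac1{f!}\exp(e\theta_2\log n).
\]
Let $h_f$ be the mean of $H_S$ on the event that (E2), with the sum restricted to $S$, and (E3), for this one set, both hold. Using (E1) to bound the posterior weight of $\tau$, we get for large $n$
\[
\E[\one_{\mathcal E}e^{\cyc(\tau)}]\le e^{2K}\sum_{f=0}^n\frac{e^fh_f}{f!}.
\]
Condition (E2) gives $h_f\le e^{7K/\delta}(6Ke^{\rho^2f})^f$. We split the sum into three ranges.
\begin{itemize}
\item For $f\le n/\log n$, we have $\rho^2f\le4$. These terms sum to at most $\exp(7K/\delta+6e^5K)$.
\item For $n/\log n<f\le\delta n$, each term is at most $e^{7K/\delta}(6e^2Kn^{4\delta}/f)^f\le e^{7K/\delta}$.
\item For $f>\delta n$, condition (E3) bounds each term by $(e^2n^{1-\eps/8}/f)^f\le1$.
\end{itemize}
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}
Take $\pi^\star=\id$. Call the $X_i$ \emph{left points} and the $Y_u$ \emph{right points}. Every left--right couple has an entry of $Z^t$ and a weight $\ell_{iu}$.

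Fix the values of a left point $a$ and a right point $b$, and add $m$ points on each side. We ignore the entry of $Z^t$ at $(a,b)$ and take densities with respect to $\dQ$. For any matching that avoids the couple $(a,b)$, the product of its weights is a probability density. We use three laws:
\begin{itemize}
\item $\mathcal P_m$ is given by the identity matching of the added points;
\item $\mathcal U_m$ is the average over the $m!$ perfect matchings of the added points;
\item $\mathcal O_m$ is the average over the $m\cdot m!$ perfect matchings of all the points that avoid $(a,b)$.
\end{itemize}
Thus $\mathcal U_m$ is $\mathcal P_m$ with the labels on each side shuffled. Let $R_m=d\mathcal O_m/d\mathcal U_m$. With $(a,b)=(X_1,Y_1)$, we have the identity
\begin{equation}\label{eq:odds}
\mu(\sigma(1)=1)=\frac{\ell_{11}}{\ell_{11}+(n-1)R_{n-1}} .
\end{equation}
We need a lower bound on $R_{n-1}$.

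Call a point $z$ \emph{regular} if $||z|^2-d|\le d^{3/4}(\log n)^{1/4}$. For a standard Gaussian point, this is an overwhelming event. Let $\ell^{(j)}$ be the function $\ell$ with $\eta$ replaced by $\eta^j$. It is the $j$-step kernel of the Markov chain $z\mapsto\eta z+\sqrt{1-\eta^2}\,\xi$, where $\xi$ is standard Gaussian. At regular points, $|\log\ell^{(j)}|=O(\eta^jd)=O(\eta^{j-2}\log n)$. Put $r=\lceil\log\log n\rceil$. Since $\eta\to0$, for every fixed $c>0$ we have
\begin{equation}\label{eq:mix}
\ell^{(j)}(z,z')=1+o(1)\quad\text{uniformly over regular $z,z'$ and $j\ge cr$.}
\end{equation}
The limits below are uniform over regular $a,b$ and over $m\ge n/\log^3n$.

\paragraph{First step: an alternating path cannot be seen.}
Let $r'\in\{r-1,r\}$. An ordered tuple $J$ of $r'$ distinct matched pairs can be strung into an alternating path from $a$ to $b$, using $r'+1$ further couples. We call these couples the \emph{links} of $J$. Let $f_J$ be the product of the weights of the links, and let $F$ be the average of $f_J$ over all $J$. We claim that
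\begin{equation}\label{eq:hide}
F\to1\quad\text{in }L^1(\mathcal P_m).
\end{equation}
First, $\E f_J=\ell^{(2r'+1)}(a,b)\to1$. Fix $0<\gamma<1-y/2$. Let $\widetilde f_J$ equal $f_J$ if all the points of $J$ are regular and all its links have weight at most $n^{1-\gamma}$, and let it be zero otherwise.

We check that $\E\widetilde f_J\to1$. Under the law tilted by $f_J$, the points of the path form a bridge of the Markov chain from $a$ to $b$. Its first two thirds have density $\ell^{(j)}(z,b)/\ell^{(2r'+1)}(a,b)$ with respect to the free chain started at $a$. Here $z$ is the last of these points, and $j\ge r/3$. A step of the free chain from a regular point $z$ to $z'$ satisfies
\[
\log\ell(z,z')=I_F+\tfrac{\eta^2}2(|z|^2-|\xi|^2)+\eta\sqrt{1-\eta^2}\,\langle z,\xi\rangle .
\]
The second term is $o(\log n)$ when $\xi$ is regular, and the third is Gaussian with variance $O(\log n)$. The auxiliary factor adds a $\mathcal N(t/2,t)$ variable to the log-weight of a link. So with probability $1-n^{-\Omega(1)}$, the point $z'$ is regular and the weight is at most $n^{1-\gamma}$. By \eqref{eq:mix}, the density of the bridge tends to one in probability, and hence in $L^1$. The constraints therefore hold with high probability on the first two thirds of the bridge. The same argument from $b$ covers the rest.

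For the second moment, suppose that $J$ and $J'$ share $k$ pairs. If $k=0$, then $\widetilde f_J$ and $\widetilde f_{J'}$ are independent. If $k\ge1$, the shared pairs cut the path of $J'$ into $k+1$ segments. Condition on the points of $J$, which we may assume regular, and on the entries of $Z^t$ among them and $a,b$. The segments are then independent. Each contributes a mean of at most $n^{1-\gamma}$: bound the weight of its last link, and integrate out the others. For bounded $k$, some segment has length $\Omega(r)$ and contributes at most $2$, by \eqref{eq:mix}. With $k_0=\lceil2/\gamma\rceil$, we get
\[
\E\widetilde f_J\widetilde f_{J'}\le\begin{cases}3n^{(1-\gamma)k},&1\le k\le k_0,\\ 3n^{(1-\gamma)(k+1)},&k>k_0.\end{cases}
\]
The proportion of tuples $J'$ that share $k$ pairs with $J$ is at most $(2r^2/m)^k$. The terms with $k\ge1$ thus contribute at most
\[
3\sum_{k\ge1}n^{-\gamma k/2}+3n\sum_{k>k_0}n^{-\gamma k/2}=o(1).
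\]
The average of the $\widetilde f_J$ therefore tends to one in $L^2$, and \eqref{eq:hide} follows.

\paragraph{Second step: reading the same path in two ways.}
Let $\mathcal H_m$ be the shuffled version of the law proportional to $F\,\mathcal P_m$, with $r'=r$. It consists of a bridge $a,z_1,\dots,z_{2r},b$ and $m-r$ ordinary pairs. By \eqref{eq:hide}, $\TV(\mathcal H_m,\mathcal U_m)\to0$.

Now condition on $z_1$ and $z_{2r}$. The remaining $2m-2$ points form $m-1$ pairs. Among them, $(z_2,z_3),\dots,(z_{2r-2},z_{2r-1})$ are strung into a path from $z_1$ to $z_{2r}$. Apply \eqref{eq:hide} with $r'=r-1$ and the two sides exchanged. If $z_1$ and $z_{2r}$ are regular, then after shuffling these points are within total variation $o(1)$ of $m-1$ ordinary pairs.

It remains to look at $(z_1,z_{2r})$. Its density is $\ell^{(2r-1)}(z_1,z_{2r})/\ell^{(2r+1)}(a,b)$ with respect to independent partners of $a$ and $b$. By \eqref{eq:mix}, this tends to one in probability. Independent partners of $a$ and $b$, together with $m-1$ ordinary pairs, give exactly $\mathcal O_m$ after shuffling. Hence $\TV(\mathcal H_m,\mathcal O_m)\to0$.

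We conclude that $\TV(\mathcal O_m,\mathcal U_m)\to0$. Equivalently, $R_m\to1$ in probability under $\mathcal U_m$.

\paragraph{Third step: amplification.}
Since $K/n$ is polynomially small, convergence in probability is not yet enough. Split the $n-1$ pairs into $\lfloor\log^2n\rfloor$ groups of nearly equal sizes. Compute the ratio $R$ within each group, with the same $a,b$, and let $\bar R$ be the average of the results. These ratios are nonnegative, and independent given $a,b$. For fixed $\delta>0$, the second step and Hoeffding's inequality give
\[
\dP(\bar R<1-2\delta)\le e^{-\Omega(\log^2n)} .
\]
Tilting $\mathcal P_{n-1}$ by the ratio of any one group and then shuffling all the labels produces $\mathcal O_{n-1}$. Therefore $R_{n-1}$ is the conditional mean of $\bar R$ given the shuffled data. By Jensen's inequality,
\[
\delta\,\dP(R_{n-1}<1-3\delta)\le\E(1-2\delta-R_{n-1})_+\le\E(1-2\delta-\bar R)_+\le e^{-\Omega(\log^2n)} .
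\]
Insert this in \eqref{eq:odds}, and use concavity to average over the auxiliary factor:
\[
\E\fix(\tau)=n\,\E\mu(\sigma(1)=1)\le(1+O(\delta))\,\E\frac{n\ell_{11}}{n+\ell_{11}}+o(1)\le(1+O(\delta))e^tK .
\]
Since $\delta$ is arbitrary, the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:M}}\label{app:M}
Take $\pi^\star=\id$.

$(i)$ The trace of $M$ is a sum of independent $[0,1]$-valued variables with total mean $K$. So $\E(\tr M-K)^4=O(K^2)$. Write $h=\ell/(n+\ell)$. Then
\[
\E\|M\|_F^2=n\E_Q[\ell h^2]+n(n-1)\E_Qh^2,\qquad K=n\E_Q[(\ell+n)h^2].
\]
Hence $(1-1/n)K\le\E\|M\|_F^2\le K$.

Entries of $M$ with disjoint index sets are independent. Moreover $M_{jv}\le\min\{1,\ell(X_j,Y_v)/n\}$. So an off-diagonal entry has mean at most $1/n$ given either of its arguments. For a given $(i,u)$, at most $4$ entries have both indices in $\{i,u\}$, and at most $4n$ have exactly one. It follows that $\Var\|M\|_F^2\le8K$.

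$(ii)$ Given $X_i$, the off-diagonal entries of row $i$ are independent, lie in $[0,1]$, and have total mean at most one. By Chernoff's bound, all row sums are at most $\log n$ on an overwhelming event, and the same holds for columns. On this event $\|M\|_\op\le\log n$. From $\mathbf a^\top\sM\mathbf b=\frac12\tr(AMBM^\top)$, we get $\|\sM\|_\op\le\|M\|_\op^2$. Expanding the definition of $\sM$ gives
\[
|2\tr\sM-(\tr M)^2|\le\|M\|_F^2,\qquad
2\|\sM\|_F^2=\|M\|_F^4+O(\|M\|_\op^2\|M\|_F^2).
\]
With $(i)$, these prove the two limits. They also give $\E(2\tr\sM-K^2)^2=O(K^3)$.

$(iii)$ Given the features, $\mathbf a^\top\sM\mathbf b$ has mean $\rho\tr\sM$ and variance $\|\sM\|_F^2+\rho^2\tr\sM^2$. The risk bound follows from $(ii)$ and $|\tr\sM^2|\le\|\sM\|_F^2$. Finally, $\mathbf a^\top\sM\mathbf b$ is a quadratic form in independent standard Gaussians. With high probability, its operator norm is $O(\log^2n)$ and its Frobenius norm has order $K$. After diagonalization, Lyapunov's theorem gives asymptotic normality.\qed

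\end{document}
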